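# Variable Branching for the Precedence Constrained Generalized Traveling Salesman Problem: Nearly Tight Tree-Size Bounds for Every Partial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP) asks for a cheapest tour that visits one node in each of $m$ clusters and respects a partial order on them. Khachai, Battaïa, Khachay and Sadykov solve it by branch-and-cut, with cutting planes written in cluster variables. We study how far this approach can be improved in the worst case. We allow all valid inequalities in the cluster variables, all lifted inequalities on a bounded number of clusters, and the best possible branching on single variables of their model.

Let $e$ be the number of linear extensions of the order. For every order and every fixed $\varepsilon>0$, we construct an instance with polynomial-size clusters on which certifying a fraction $\alpha$ of the optimum takes at least $e^{\alpha-\varepsilon}/2^{O(m)}$ leaves. For nonnegative costs, a single-node depot and polynomial-size clusters, $e^{\alpha+\varepsilon}2^{O(m)}$ leaves always suffice. Thus the tree size is governed by linear extensions, whereas dynamic programming pays only for ideals. We also show that, with clusters of bounded size, 0/1 costs and no precedence constraints, certifying any positive lower bound can take more than $(4-\delta)^m$ leaves, for every fixed $\delta>0$.

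## 1 Introduction

In the Generalized Traveling Salesman Problem (GTSP), the nodes of a weighted digraph are grouped into clusters, and a tour must visit exactly one node of each. The PCGTSP (Salman et al. (2020)) adds a partial order on the clusters. Two exact methods for it concern us here.

The first is dynamic programming in the style of Held and Karp (1962). Up to a polynomial factor, its running time is the number of ideals of the order. This number is at most $2^m$, and it is polynomial for orders of fixed width.

The second is branch-and-cut. Khachai et al. (2022) gave the first such algorithm for the PCGTSP, building on the model of Sarin et al. (2005) and the inequalities of Balas et al. (1995) and Gouveia et al. (2018). They solve 23 of the 40 PCGTSPLIB instances. All their cutting planes are expressed in variables that describe the sequence of clusters. This raises the question of what further inequalities, better separation, or better branching rules could achieve.

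Lower bounds for branching trees go back to Jeroslow (1974). Basu et al. (2020) obtain exponential bounds for variable branching from disjoint copies of a small gadget. For general disjunctions, Dey et al. (2021) prove an exponential bound for the TSP, and Dey and Shah (2021) prove one for lot-sizing, where dynamic programming is polynomial. Bounds of factorial type are known for tree-like resolution of the pigeonhole principle (Iwama and Miyazaki (1999)). These results do not settle our question. In particular, once all inequalities in the cluster variables are admitted, every instance with singleton clusters is solved at the root. We know of no earlier tree-size bound in this setting.

Our results concern branching on single variables. The lower bounds hold even if the relaxation contains all valid inequalities in the cluster variables and any fixed level of the Sherali and Adams (1990) hierarchy of the compact model. There are three of them.

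(i) For every order with $e$ linear extensions, there is an instance with polynomial-size clusters on which a lower bound of $\alpha\cdot\mathrm{OPT}$ needs $e^{\alpha-\varepsilon}/2^{O(m)}$ leaves (Theorem 1). For the GTSP, proving optimality therefore takes nearly $m!$ leaves.

(ii) For every order and every $\alpha$, this is tight up to factors $e^{2\varepsilon}$ and $2^{O(m)}$, assuming nonnegative costs, a single-node depot and polynomial-size clusters (Theorem 2).

(iii) For the GTSP with bounded clusters and 0/1 costs, even a positive lower bound can need more than $(4-\delta)^m$ leaves, nearly the square of the number of ideals (Theorem 3).

Section 2 defines the relaxations and trees. Section 3 constructs the fractional solutions behind both lower bounds. Section 4 proves (i) and (ii), Section 5 proves (iii), and Section 6 discusses what remains open.

## 2 Problem statement

An instance consists of a complete digraph on $n$ nodes with nonnegative arc costs, a partition of the nodes into $m\ge2$ clusters, and a partial order $\mathcal G$ on the non-depot clusters. The depot is a single node throughout. A *tour* starts and ends at the depot and visits one node of every other cluster, in the order of some linear extension of $\mathcal G$. The minimum cost of a tour is $\mathrm{OPT}$.

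### 2.1 Preliminaries

We write $e$ for the number of linear extensions of $\mathcal G$ and $w$ for its width. Logarithms are binary, and $H$ is the binary entropy function.

As in Khachai et al. (2022), a tour $T$ is encoded by a 0/1 vector $\xi(T)=(x,z,u,y)$. The variables $x$ and $z$ indicate its arcs and nodes. For clusters $A$ and $B$, we have $u_{AB}=1$ if $B$ immediately follows $A$. For non-depot clusters, $y_{AB}=1$ if $A$ comes before $B$.

### 2.2 Relaxations

Let $R_0$ be the set of nonnegative vectors $(x,z,u,y)$ such that

- $z$ sums to 1 on each cluster;
- the $x$-inflow and $x$-outflow of each node $v$ equal $z_v$;
- $u_{AB}$ is the total $x$-value of the arcs from $A$ to $B$;
- $(u,y)$ lies in the convex hull of the $(u,y)$-vectors of tours.

Thus $R_0$ satisfies every valid inequality in $u$ and $y$, however hard it is to separate. Our lower bounds hold for stronger relaxations.

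For $d\ge2$, call a real weighting $\mu$ of the tours, possibly with negative entries, *$d$-admissible* if its total weight is 1 and

(A1) the tours with any given cluster order have nonnegative total weight;

(A2) for any set of at most $d$ clusters, the tours that visit them at any given positions and nodes have nonnegative total weight.

Let $R_d$ be the set of points $\sum_T\mu(T)\xi(T)$ with $\mu$ $d$-admissible. Then $R_d\subseteq R_0$.

Consider any extended formulation in which each inequality, evaluated on tours, depends only on the cluster order or only on the positions and nodes of $d$ clusters. Its equations may be arbitrary valid ones. Averaging its variables with the weights $\mu$ shows that its projection contains $R_d$. For a suitable constant $d$, this covers the usual time-indexed and multicommodity flow formulations, and any fixed Sherali–Adams level of the compact model.

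### 2.3 Branch-and-cut trees

A *tree* is a binary tree in which each internal vertex selects one of the variables $x,z,u,y$, and its two children fix that variable to 0 and 1. The *fixings* of a vertex are those on the path to it. We may assume that no path fixes a variable twice.

A tree *certifies the bound $b$ over $R$* if every point of $R$ that satisfies the fixings of some leaf has cost at least $b$. A run of branch-and-cut whose cuts are valid for $R$ yields a tree that certifies its current lower bound, whatever primal heuristic and branching rule it uses. Variable fixing by probing or reduced costs counts as branching. Rounding bounds up to integers does not help against our constructions, since the points we exhibit have integer cost.

## 3 Fractional solutions from parity

Take a tour and a *stretch* of $N$ consecutive, pairwise incomparable non-depot clusters in it. Suppose each cluster $A$ of the stretch has a *type* $a(A)\in\mathbb Z_2$. For each $t\in[N]$ and each *colour* $c\in\mathbb Z_2$, suppose $A$ has a designated node $v(A,t,c)$, and that this node determines $c$. Fix boundary colours $c_{\rm in}$ and $c_{\rm out}$.

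A *filling* is an order $A_1,\dots,A_N$ of the stretch together with colours $c_1,\dots,c_N$. It defines the tour that visits the nodes $v(A_t,t,c_t)$ and is unchanged elsewhere. To its $N+1$ arcs we attach the equations
$$
c_1=c_{\rm in},\qquad c_{t+1}=c_t+a(A_t)\quad(1\le t<N),\qquad c_{\rm out}=c_N+a(A_N). \tag{1}
$$
An arc is *faulty* if its equation fails.

The next lemma adapts the construction of Grigoriev (2001) and Schoenebeck (2008) for parity systems. It applies even when every filling has a faulty arc.

**Lemma 1.** *Let $r>3d$. Suppose an order of the stretch contains disjoint intervals $X_{ij}$, $i,j\in[r]$, listed row by row, followed by disjoint intervals $X'_{ij}$, listed column by column. Suppose $X_{ij}$ and $X'_{ij}$ have equal length, and their type sequences differ exactly in the first entry. Then some $d$-admissible weighting gives $x=0$ on every faulty arc and is supported on fillings whose order arises by exchanging some of the pairs $X_{ij},X'_{ij}$.*

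*Proof.* Let $\tau_{ij}\in\mathbb Z_2$ indicate an exchange. Then (1) is a linear system in the variables $c_t$ and $\tau_{ij}$, each of which occurs in exactly two equations. Form a graph $\Gamma$ with the equations as vertices and the variables as edges. It is a spanning path with edges $c_t$, together with $r^2$ chords $\tau_{ij}$.

Let *row $i$* consist of the chords $\tau_{i1},\dots,\tau_{ir}$ and the subpath joining their earlier ends. Let *column $j$* consist of $\tau_{1j},\dots,\tau_{rj}$ and the subpath joining their later ends. An edge lies in at most one row and at most one column.

If $Y$ is a set of at most $3d$ edges, some row and some column avoid $Y$. Every such row shares a chord with every such column, so they all lie in one component $\Gamma(Y)$ of $\Gamma-Y$. Moreover, $Z\subseteq Y$ implies $\Gamma(Y)\subseteq\Gamma(Z)$.

Adding the equations of a vertex set $U$ gives an equation $\sum_{\zeta\in\partial U}\zeta=b(U)$, where $\partial U$ is the edge boundary. Put $\hat\mu(Z)=(-1)^{b(U)}$ if $|Z|\le3d$ and $Z=\partial U$ for a set $U$ disjoint from $\Gamma(Z)$. Such a set $U$ is unique, because $\Gamma$ is connected. Put $\hat\mu(Z)=0$ otherwise, and define
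$$
\mu(c,\tau)=2^{-N-r^2}\sum_Z\hat\mu(Z)(-1)^{\sum_{\zeta\in Z}\zeta}.
$$
The total weight is $\hat\mu(\varnothing)=1$.

Let $|Y|\le3d$. The sets $Z\subseteq Y$ with $\hat\mu(Z)\ne0$ are exactly the boundaries of unions of components of $\Gamma-Y$ other than $\Gamma(Y)$. The boundaries of these components are linearly independent. Hence the marginal of $\mu$ on $Y$ is the uniform probability distribution on the solutions of their summed equations.

The position and node of a cluster depend on at most one $\tau$-variable and two colour variables. This proves (A2). No nonempty boundary consists of chords only, so $\tau$ is uniform. This proves (A1).

Finally, the $t$-th arc of the filling depends on a set $Y$ of at most four variables, which includes those of its equation. That equation is an isolated vertex of $\Gamma-Y$, different from $\Gamma(Y)$. It therefore holds throughout the marginal on $Y$, and every faulty arc has weight zero. □

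## 4 Tree size and linear extensions

### 4.1 The lower bound

**Theorem 1.** *For every $d\ge2$ and $0<\varepsilon<1$ there is a constant $K$ with the following property. Every order $\mathcal G$ has an instance, with integer costs and clusters of size at most $Kw^K$, such that for all $\alpha\in(0,1]$ every tree certifying $\alpha\cdot\mathrm{OPT}$ over $R_d$ has at least*
$$
e^{\alpha-\varepsilon}/K^m
$$
*leaves.*

We first cut the order into layers without losing many linear extensions. The idea of passing from the chain polytope through an interval order to a layered order comes from Kahn and Kim (1995) and Cardinal et al. (2010). We need an error term relative to $\log e$, so we give a proof.

**Lemma 2.** *For $0<\eta<1$ there is a constant $K_\eta$ such that the non-depot clusters can be partitioned into antichains $\mathcal L_1,\mathcal L_2,\dots$, with every precedence going from an earlier to a later one, and*
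$$
\prod_i|\mathcal L_i|^{|\mathcal L_i|}\ge e^{1-\eta}/K_\eta^m .
$$

*Proof.* Put $M=m-1$. The chain polytope consists of the nonnegative vectors whose sum on every chain is at most 1. Its volume is $e/M!$ (Stanley (1986)).

Let $f$ maximize $\prod_Af_A$ on this polytope. By optimality, every point $f'$ of it satisfies $\sum_Af'_A/f_A\le M$. Put $\ell_A=Mf_A$. Taking unit vectors for $f'$ gives $\ell_A\ge1$, and comparing volumes gives $e\le\prod_A\ell_A$.

Let $s_A$ be the largest $\ell$-weight of a chain strictly below $A$. Choose a multiple $p_A$ of $2^{\lfloor\log\ell_A\rfloor}$ in $(s_A,s_A+\ell_A]$. Then $p_A\in[M]$, and $A\prec B$ implies $p_A<p_B$. The layers are the classes of equal $p_A$. Denote their sizes by $n_p$.

Let $\varphi(p)$ be the $(1-\eta)$-th power of the largest power of two dividing $p$. Then $\sum_{p\le M}\varphi(p)\le\kappa M$, where $\kappa=1/(1-2^{-\eta})$. Gibbs' inequality gives
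$$
\prod_pn_p^{n_p}\ge\kappa^{-M}\prod_A\varphi(p_A)\ge\kappa^{-M}\prod_A(\ell_A/2)^{1-\eta}\ge(2\kappa)^{-M}e^{1-\eta}.\qquad\square
$$

**The instance.** Fix an odd $r>3d$. Choose $k$ so large that
$$
g=2r^2+\lceil\sqrt{2k}\rceil\quad\text{satisfies}\quad g+2\le\varepsilon k/2 .
$$
Take the layers of Lemma 2 with $\eta=\varepsilon/2$, and put
$$
t_i=\lfloor|\mathcal L_i|/k\rfloor,\qquad\lambda_i=\lceil\log(t_i+1)\rceil,\qquad W=\sum_it_i\lambda_i .
$$
Declare $kt_i$ clusters of $\mathcal L_i$ *active*. The others are *plain* and have one node each.

A *block* is any set $S$ of $k$ active clusters of one layer $\mathcal L_i$. Its *weight* is $\lambda_i$. For each block we create the following nodes.

- Its lowest-indexed cluster receives an *entry* node, and its highest-indexed cluster receives an *exit* node.
- Let $S^\circ$ be the other $k-2$ clusters. For each type function $a:S^\circ\to\mathbb Z_2$ of odd sum, every $A\in S^\circ$ receives *inner* nodes $(S,a,A,t,c)$, for $t\in[k-2]$ and $c\in\mathbb Z_2$.

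For each pair $(S,a)$, regard $S^\circ$ as a stretch between the entry and exit nodes, with $c_{\rm in}=c_{\rm out}=0$. An arc of a filling costs $\lambda_i$ if it is faulty, and 0 otherwise. Arcs from the depot, a plain node or an exit node to the depot, a plain node or an entry node cost 0. All remaining arcs cost $W$. Each cluster has at most $w^k(1+2k\,2^k)$ nodes.

A tour that avoids the arcs of the last kind traverses $t_i$ blocks from each $\mathcal L_i$. Adding the equations (1) shows that each traversal has a faulty arc. Call a traversal *standard* if it has exactly one. A standard traversal exists for every order of $S^\circ$ and every $a$, so $\mathrm{OPT}=W$.

A *plan* is an ordered partition of the active clusters of each layer into blocks. The tours of a plan visit the layers in order. In each layer they visit first the plain clusters, by index, and then the blocks, by standard traversals.

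**The adversary.** Given a tree and a plan, we walk from the root to a leaf. Each block of the plan is either *live* or *dead*.

A dead block has one permitted traversal. A live block is partitioned into *strings* of clusters: a head, a tail, and at least $g$ loose strings. Its permitted traversals are all standard traversals that list the head, then the loose strings in any order, then the tail. Initially all blocks are live and all strings are singletons, with the entry cluster as head and the exit cluster as tail.

Let $F$ be the set of tours of the plan that use permitted traversals. We maintain that all tours in $F$ satisfy the current fixings. If the next branching variable is constant on $F$, we follow its value. Otherwise it depends on a single live block. We then follow the value 1 and act as follows.

(a) If it is an $x$- or $z$-variable, the block dies. We keep one permitted traversal in which the variable is 1.

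(b) If it is $u_{AB}$ or $y_{AB}$, we append the string of $B$ to the string of $A$. If fewer than $g$ loose strings remain, the block dies, and we keep any traversal that is still permitted.

Rule (b) is legitimate. A nonconstant $u_{AB}$ joins the end of one string to the start of another, and these are not the head and the tail. A nonconstant $y_{AB}$ concerns two distinct loose strings. In both cases the number of loose strings falls by one.

**Lemma 3.** *The fixings of the leaf reached are satisfied by a point of $R_d$ whose cost is the total weight of the dead blocks.*

*Proof.* The loose strings of a live block have fewer than $\sqrt{2k}$ distinct lengths. Hence they contain $r^2$ disjoint pairs of strings of equal length. Set $a=1$ on the first cluster of one string in each pair, and $a=0$ elsewhere. This type function has odd sum, since $r$ is odd.

Arrange the pairs as Lemma 1 requires, and apply that lemma to the block. Take the product of the resulting weightings over the live blocks, keeping the traversals of the dead blocks. The product is $d$-admissible, because the blocks occupy fixed positions. Its point has the stated cost.

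All cluster orders in the support occur in $F$, so the $u$- and $y$-fixings hold. So do the $x$- and $z$-fixings that involve no inner node of a live block.

Consider a fixed variable that involves such a node. It vanishes on $F$, since it is constant there and $F$ allows every type function. If it is a faulty arc, its value in our point is 0 by Lemma 1. Otherwise we claim that no filling in the support uses it. For a given order and type function, the two standard traversals with the fault on the first and on the last arc have complementary colours. Together they use every node and every non-faulty arc of every filling with that order and type function. Both traversals are permitted, which proves the claim. □

**Lemma 4.** *If a tree certifies $\alpha W$ over $R_d$, each of its leaves is reached by at most*
$$
(2k)^m\,2^{(g+1)W+(1-\alpha)kW}
$$
*plans.*

*Proof.* Fix a leaf. For active clusters $A,B$ of the same layer, write $A\to B$ in either of two cases:

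- the leaf fixes $u_{AB}=1$ or $y_{AB}=1$;
- $A,B\in S$, and the leaf fixes to 1 a variable involving an inner node of $S$.

Take a plan that reaches this leaf, and let $\beta(A)\in[t_i]$ be the index of the block containing $A\in\mathcal L_i$. Then $A\to B$ implies $\beta(A)\le\beta(B)$.

A block killed by (a) is connected under $\to$, ignoring directions. A block killed by (b) consists of $g+1$ strings, each of them connected. Split every live block into singletons. In each of these connected pieces choose a rooted spanning tree. For every active cluster, record its depth and, unless it is a root, the direction of the arrow joining it to its parent. There are at most $(2k)^m$ possible records.

The leaf, the record and the values of $\beta$ on the roots determine $\beta$, by induction on depth. Indeed, if the arrow points from the parent to $A$, then
$$
\beta(A)=\max\{\beta(B): B\to A,\ B\text{ has smaller depth than }A\}.
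$$
Every term is at most $\beta(A)$, and the parent attains it. For the opposite direction, take the minimum over those $B$ of smaller depth with $A\to B$.

A root in $\mathcal L_i$ has at most $2^{\lambda_i}$ possible values. By Lemma 3, the live blocks have total weight at most $(1-\alpha)W$. A dead block has at most $g+1$ roots and a live block has $k$. The bound follows. □

*Proof of Theorem 1.* We may assume $\alpha\ge\varepsilon$. Since $2^{\lambda_i}\le2t_i$ whenever $t_i\ge1$, the number of plans is
$$
\prod_i\frac{(kt_i)!}{(k!)^{t_i}}\ge\prod_i(t_i/3)^{kt_i}\ge2^{kW}/6^m .
$$
By Lemma 4, the tree has at least $2^{(\alpha-\varepsilon/2)kW}/(12k)^m$ leaves.

Next, $|\mathcal L_i|<k(t_i+1)$ and $t_i+1\le2^{t_i}$ give
$$
\prod_i|\mathcal L_i|^{|\mathcal L_i|}\le k^m\prod_i(t_i+1)^{kt_i+k}\le(2k)^m2^{kW}.
$$
Lemma 2 therefore yields $2^{kW}\ge e^{1-\varepsilon/2}/(2kK_{\varepsilon/2})^m$. It remains to note that $(1-\varepsilon/2)(\alpha-\varepsilon/2)\ge\alpha-\varepsilon$. □

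**Remark 1.** Let $\mathcal G$ consist of antichains of size $w$ in series. It has at most $2^wm$ ideals, while $e\ge(w/3)^{m-1}$. Hence, for any fixed $d$, $\alpha$ and $b$, some constant width forces more than $b^m$ leaves for large $m$. These instances have bounded clusters, and dynamic programming solves them in polynomial time.

**Remark 2.** Adding a large constant to all arc costs enforces the triangle inequality and shifts the cost of all points of $R_d$ equally. So the case $\alpha=1$ of Theorem 1 holds for asymmetric metric instances.

In the model of Khachai et al. (2022), only $x$ and $z$ are declared integer. If branching is confined to them, no bound of the form $f(m)n^{O(1)}$ is possible.

**Proposition 1.** *For every $d\ge2$ there is $k$ such that, for all $m$ and $q$, some GTSP instance with clusters of size $q\cdot m^{O(1)}$ has the following property. Every tree that branches only on $x$ and $z$ and certifies $\mathrm{OPT}$ over $R_d$ has at least $q^{\lfloor(m-1)/k\rfloor}$ leaves.*

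*Proof.* Use the instance above with a single layer, and give each block $q$ copies of its inner nodes. Arcs between different copies cost $W$. Fix a plan, choose one copy for each of its blocks, and run the adversary on these copies. By Lemma 3 every block dies, necessarily by rule (a). The leaf therefore determines all the chosen copies. □

### 4.2 The upper bound

**Theorem 2.** *Every instance with nonnegative costs and a single-node depot has the following trees over $R_0$:*

*(a) one that certifies $\mathrm{OPT}$ with at most $e$ leaves;*

*(b) for $\alpha\in(0,1]$ and $\varepsilon>0$, one that certifies $\alpha\cdot\mathrm{OPT}$ with at most $e^{\alpha+\varepsilon}K^mn^{K\log m}$ leaves, where $K$ depends only on $\varepsilon$;*

*(c) one that certifies $\mathrm{OPT}/(2m)$ with $2^{O(m)}n^{O(\log m)}$ leaves.*

*Proof.* Suppose the $y$-fixings force some clusters to be consecutive in a given order, and the nodes of the first and last of them are fixed. Fixings define a face of the convex hull in $(u,y)$, so $u=1$ along this sequence. Then $x$ restricts to a unit flow in a layered network, and costs at least as much as a cheapest path through it. Branching on undetermined $y$-variables until the whole order is known proves (a).

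A *segment* is the set of clusters between two consecutive pivots. Initially the depot is the only pivot. To *split* a segment of size $s$, find its median, and the clusters on either side of it, with $O(s)$ comparisons (Blum et al. (1973)). Each comparison is a $y$-branching. Make the median a pivot, and fix its node by $z$-branchings with at most $n$ outcomes. Branches that are infeasible are not continued.

For a segment $j$, let $h_j$ be the logarithm of the number of its linear extensions under $\mathcal G$. Let $o_j$ be the minimum cost of a path through it that joins its two pivot nodes and respects $\mathcal G$. Concatenation shows that
$$
\sum_jh_j\le\log e,\qquad\sum_jo_j\ge\mathrm{OPT}.
$$

For (b), proceed in rounds, splitting every segment with $h_j>\varepsilon\log e$. Each round splits fewer than $1/\varepsilon$ segments, and their sizes halve from round to round. In total this takes $O(m/\varepsilon)$ comparisons and $O(\varepsilon^{-1}\log m)$ pivots.

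Now sort the segments by decreasing $o_j/h_j$, with those having $h_j=0$ first. Take the shortest initial list whose $o_j$ sum to at least $\alpha\sum_jo_j$. Without its last member, this list carries at most an $\alpha$-fraction of $\sum_jh_j$. Its $h_j$ therefore sum to at most $(\alpha+\varepsilon)\log e$. Determining the orders inside these segments multiplies the number of leaves by at most $e^{\alpha+\varepsilon}$. By the first paragraph and nonnegativity of the costs, the resulting tree certifies $\alpha\cdot\mathrm{OPT}$.

For (c), split the initial segment, and continue each time only with the new segment of larger $o_j$. That value is at least half the previous one. After at most $1+\log m$ splits, the segment is a single fixed arc of cost at least $\mathrm{OPT}/(2m)$. □

When $n=m^{O(1)}$, the factor $n^{K\log m}$ is absorbed in $2^{O(m)}$. Since $R_d\subseteq R_0$, Theorems 1 and 2 then match up to $e^{2\varepsilon}2^{O(m)}$.

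## 5 Positive bounds with bounded clusters

Theorem 1 becomes trivial as $\alpha\to0$. We now show that the exponential factor in Theorem 2(c) cannot have a base below 4. The same base arises from repeated halving in the algorithm of Gurevich and Shelah (1987).

**Theorem 3.** *For every $d\ge2$ and $0<\delta<1$ there is $q$ such that the following holds for all large $m$. Some GTSP instance with clusters of size at most $2q$, costs in $\{0,1\}$ and $\mathrm{OPT}=1$ requires more than $(4-\delta)^m$ leaves in every tree that certifies a positive bound over $R_d$.*

Choose $0<\theta<1/10$, and then $0<\gamma<\theta/2$, so that
$$
(4-\delta)\,2^{H(\gamma)/\theta}<4^{1-6\theta}. \tag{2}
$$
Put $r=3d+1$, $k_0=\lceil4/\gamma\rceil$ and $L=\lceil8/(\gamma\theta)\rceil+1$.

**The instance.** Between $\gamma m/8$ and $\gamma m/4$ non-depot clusters are *even*, of type 0. The others are *odd*, of type 1, and their number is odd. Cluster $A$ has nodes $(A,c,\ell)$, with colour $c\in\mathbb Z_2$ and label $\ell\in[q]$. The depot has type 0 and colour 0.

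An arc from a node of colour $c$ in $A$ to a node of colour $c'$ costs 0 if $c'=c+a(A)$, and 1 otherwise. By parity, $\mathrm{OPT}=1$.

Suppose that a tree with at most $(4-\delta)^m$ leaves certifies a positive bound. We will keep moving the costly arc so that the tree cannot locate it.

### 5.1 States and moves

A *state* $\omega$ consists of a word of length $m$ and a choice of labels. The word lists the non-depot clusters and a *blank* $*$ of type 1. The labels select one node of each colour in each non-depot cluster.

The colour of a cluster in $\omega$ is the sum of the types before it. Visiting the selected nodes of these colours gives a tour whose only costly arc passes over the blank. Let $\xi(\omega)$ be the vector of this tour with $x$ reset to 0 on costly arcs. It determines a path from the root of the tree to a leaf.

For a constant $\rho$, the *window at $p$* consists of the positions $p-\rho,\dots,p+\rho$. Call $p$ *free* in $\omega$ if

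- $\rho+2<p<m-\rho-1$;
- the window contains no blank, and at least $r^2+3$ clusters of each type;
- all states obtained by permuting the window reach the same leaf.

The *local variables* of a window are $u$ and $y$ between its clusters, $z$ of their selected nodes, and $x$ of the zero-cost arcs between these nodes. If $p$ is free, each local variable takes both values under permutations of the window. Hence none of them is fixed on the path of $\omega$.

**Lemma 5.** *For every $\eta>0$ there are $\rho\ge k_0+2$ and $q$ such that, for large $m$ and any tree with at most $4^m$ leaves, a uniformly random state has on average at most $\eta m$ non-free positions.*

*Proof.* Choose $\rho$ so that the first two conditions fail at no more than $\eta m/2$ positions on average.

Given a leaf, write $A\to B$ for non-depot clusters if the leaf fixes $u_{AB}=1$, $y_{AB}=1$ or $y_{BA}=0$. In a state reaching that leaf, *mark* $A$ in either of two cases:

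1. an $x$- or $z$-variable involving a node of $A$ is fixed to 1;
2. $A\to B$ for some $B$ at most $2\rho$ positions after $A$.

Let $\eta'>0$ and $j=\lceil\eta'm\rceil$. A mark of the first kind prescribes a label. So $j$ such marks occur with probability at most $4^mq^{-j}$.

For the second kind, fix a leaf and a set of $j$ marked clusters. Order the other $m-j$ symbols arbitrarily, and insert the marked clusters in reverse topological order of $\to$. Each must go at most $2\rho$ positions before its earliest successor. This gives at most $(m-j)!\,(2\rho)^j$ words. Summing over leaves and sets, $j$ such marks occur with probability at most $4^m(2\rho)^j/j!$.

For a large constant $q$, both probabilities tend to zero. The expected number of marked clusters is then at most $3\eta'm$.

Suppose only the third condition fails at $p$. Consider a vertex where the paths of two permuted states separate. Colours outside the window do not change. So its variable is either a $y$-variable between two window clusters, or an $x$-, $z$- or $u$-variable involving a window cluster. One of the two states therefore has a marked cluster within distance $\rho+2$ of $p$.

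Permuting positions preserves the uniform distribution. Hence the expected number of such $p$ is at most $(2\rho+1)!\,(2\rho+5)\cdot3\eta'm$. Choosing $\eta'$ small completes the proof. □

A *move* is a triple of positive integers $(p,t,s)$ with $t\le k_0$, $p+t\le m$ and $s<m$. It acts on a state $\omega$ in two steps.

1. Delete the symbols at $p$ and $p+t$, and reinsert them at positions $s$ and $s+1$. This gives $\omega'$. Let $b$ be the position of its blank.
2. Exchange the symbols at $b$ and $s$. This gives $\omega''$.

The move is *clean* if $p$ is free in $\omega$, $s$ is free in $\omega'$, and $b$ is free in $\omega''$.

**Lemma 6.** *Let a clean move relocate two odd clusters. Suppose $\omega$ passes through a vertex $\nu$, and $\omega'$ and $\omega''$ satisfy the $y$-fixings of $\nu$. Then both pass through $\nu$. If $\nu$ is a leaf, its fixings are satisfied by a point of $R_d$ of cost 0.*

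*Proof.* Let $A$ and $B$ be the two clusters. By permuting the free window at $p$, we may assume that $B$ directly follows $A$ in $\omega$. Relocating the pair $AB$ changes no other colour.

Compare $\omega$ and $\omega'$ with the word from which $AB$ is deleted, encoded in the same way. Apart from $y$, the vector $\xi(\omega)$ differs from that encoding only in local variables at $p$. Likewise, $\xi(\omega')$ differs from it only in its own local variables at $s$.

A variable at which the two paths separate is fixed on both of them, so it is not one of these local variables. Above $\nu$ it cannot be a $y$-variable either. Hence $\omega'$ passes through $\nu$. The same argument applies to $\omega'$ and $\omega''$, by comparing both with the word that has blanks at $s$ and $b$.

Now let $\nu$ be a leaf. In $\omega''$, keep the two end clusters of the window at $s$, and apply Lemma 1 to the stretch between them. The designated nodes are the selected ones, and the intervals $X_{ij}$ and $X'_{ij}$ are single odd and even clusters. Choose the boundary colours so that the faulty arcs are the costly arcs.

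The resulting point has cost 0. It differs from $\xi(\omega'')$ only in local variables of the window at $s$ in $\omega'$, and none of these is fixed at $\nu$. □

### 5.2 Choice of the initial state

Let $G_0$ be the set of all states. Let $G_{i+1}$ consist of the states for which fewer than $\gamma^2m^2/50$ moves are unclean or have $\omega''\notin G_i$.

For a fixed move, $\omega\mapsto\omega'$ is a bijection. Also, $(\omega',s)\mapsto(\omega'',b)$ is an involution on pairs of a state and a position. Lemma 5 and Markov's inequality give
$$
\Pr[\omega\notin G_{i+1}]\le\frac{50k_0}{\gamma^2}\bigl(3\eta+\Pr[\omega\notin G_i]\bigr).
$$
Fix $\eta$, and with it $\rho$ and $q$, so that $\Pr[G_L]\ge0.9$. These constants depend only on $d$ and $\delta$.

For a vertex $\nu$ reached by some state, let $Q_\nu$ be the partial order generated by its $y$-fixings. Call an ideal of $Q_\nu$ *narrow* if it has at most $\gamma m$ maximal elements, or if its complement has at most $\gamma m$ minimal elements.

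Let $\mathcal S(\nu)$ be the family of sets that differ in at most $5L$ clusters from a narrow ideal at $\nu$ or at an ancestor of $\nu$. The tree has polynomial depth, so
$$
|\mathcal S(\nu)|\le2^{H(\gamma)m}m^{O(1)}.
$$

The *core* of an interval $[\tau^-,\tau^+]$ is $[\tau^-+\theta m,\ \tau^+-\theta m]$. A *halving sequence* starts with $[0,m]$. It repeatedly cuts the current interval at an integer $\tau$ of its core and keeps a longer part, until the length is below $6\theta m$. It has at most $1/\theta$ cuts.

Write $P_\tau(\omega)$ for the set of clusters in the first $\tau$ positions. Call $\omega$ *exceptional* if there are a leaf $\nu$ and a halving sequence such that $P_\tau(\omega)\in\mathcal S(\nu)$ for all its cuts $\tau$.

**Lemma 7.** *A uniformly random state is exceptional with probability $o(1)$.*

*Proof.* Fix the leaf, the sequence, and a member of $\mathcal S(\nu)$ for each cut. These sets prescribe the symbols of every discarded part, because $|P_\tau|$ also tells on which side of $\tau$ the blank lies.

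A discarded part of length $s_j$ is cut from an interval of length at least $2s_j$. The prescription is therefore met with probability at most
$$
\prod_j\binom{2s_j}{s_j}^{-1}\le m^{O(1)}4^{-(1-6\theta)m}.
$$
There are at most $(4-\delta)^m2^{H(\gamma)m/\theta}m^{O(1)}$ choices. The claim follows from (2). □

### 5.3 Proof of Theorem 3

For large $m$, we can choose a non-exceptional state $\omega_0\in G_L$ whose blank lies in the core of $[0,m]$. We walk down the tree while maintaining

- a vertex $\nu$;
- a state $\omega\in G_{L-i}$ that passes through $\nu$ and arises from $\omega_0$ by $i$ moves;
- an interval whose core contains the blank of $\omega$.

A move changes each set $P_\tau$ in at most five clusters. We also maintain the following property, which holds at the root since $\gamma<\theta/2$.

> (∗) For every $\tau$ in the core, each ideal of $Q_\nu$ that differs from $P_\tau(\omega_0)$ in at most $5L$ clusters has at least $\gamma m-1$ maximal elements, and its complement has at least $\gamma m-1$ minimal elements.

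*Moving the blank.* We claim that, if $i<L$, some move satisfies the hypotheses of Lemma 6, has $\omega''\in G_{L-i-1}$, and shifts the blank by between $\gamma m/8$ and $\gamma m/4$ in a prescribed direction.

Let the blank be at $b$, and let the direction be to the right. By (∗), the complement of $P_b(\omega)$ has at least $\gamma m-1$ minimal elements. At least $\gamma m/2-1$ of them are odd and lie beyond $b+\gamma m/4$. Fewer than $m/k_0\le\gamma m/4$ gaps between consecutive ones exceed $k_0$. So there are at least $\gamma m/5$ pairs of them at distance at most $k_0$.

Take any such pair and any integer $s\in[b+\gamma m/8,\ b+\gamma m/4]$. In $\omega'$ and $\omega''$, both clusters have moved to the left but still follow all of $P_b(\omega)$. By their minimality, the $y$-fixings are preserved. There are at least $\gamma^2m^2/50$ such moves, so one of them is clean and leads into $G_{L-i-1}$.

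For the other direction, use the maximal elements of $P_b(\omega)$ in the same way. This proves the claim.

*The walk.* We repeat the following case distinction.

**Case 1** ($P_\tau(\omega_0)\in\mathcal S(\nu)$ for some $\tau$ in the core). Cut the interval at $\tau$ and keep a longer part. Its length is still at least $6\theta m$. Otherwise the cuts made so far would show that $\omega_0$ is exceptional, since $\mathcal S$ only grows along a path.

Bring the blank into the new core by at most $8/\gamma$ moves inside the old core. The new core is longer than one step, so it cannot be skipped. Property (∗) is inherited.

**Case 2** (there is no such $\tau$, and $\nu$ is internal). Pass to the child on the path of $\omega$. Every ideal considered in (∗) at the child is an ideal of $Q_\nu$, and it is not narrow there. One additional relation destroys at most one maximal element of the ideal and at most one minimal element of its complement. So (∗) is preserved.

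**Case 3** (there is no such $\tau$, and $\nu$ is a leaf). Make one more move. By Lemma 6, the fixings of $\nu$ admit a point of $R_d$ of cost 0.

Case 1 occurs at most $1/\theta$ times, so at most $L$ moves are made in total. The walk must therefore end in Case 3. This contradicts the assumption that the tree certifies a positive bound. □

## 6 Conclusion

For branching on single variables, and for relaxations between $R_0$ and $R_d$ with $d$ fixed, we determined the worst-case tree size for the PCGTSP with polynomial-size clusters and a single-node depot. On every partial order, certifying a fraction $\alpha$ of the optimum costs $e^{\alpha}$ leaves, up to factors $e^{\varepsilon}$ and $2^{O(m)}$. Further inequalities in the cluster variables, faster separation and better primal heuristics cannot change this exponent, although they may help greatly on particular benchmarks.

An improvement in the worst case must leave this setting. It could use other branching variables or general disjunctions, reuse solved subproblems, or add node-level cuts that involve unboundedly many clusters. Our bounds do not cover these options. Two quantitative questions also remain open: whether Theorem 1 holds with clusters of nearly linear size, and what the exact base is between Theorems 2(c) and 3.

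## References

E. Balas, M. Fischetti, and W. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7:448–461, 1973.

J. Cardinal, S. Fiorini, G. Joret, R. Jungers, and J. I. Munro. An efficient algorithm for partial order production. *SIAM Journal on Computing*, 39:2927–2940, 2010.

S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965, 2021.

L. Gouveia, P. Pesneau, M. Ruthmair, and D. Santos. Combining and projecting flow models for the (precedence constrained) asymmetric traveling salesman problem. *Networks*, 71:451–465, 2018.

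D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16:486–502, 1987.

M. Held and R. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10:196–210, 1962.

K. Iwama and S. Miyazaki. Tree-like resolution is superpolynomially slower than DAG-like resolution for the pigeonhole principle. *Proceedings of ISAAC*, 133–142, 1999.

R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences*, 51:390–399, 1995.

D. Khachai, O. Battaïa, M. Khachay, and R. Sadykov. An exact approach for the Precedence Constrained Generalized Traveling Salesman Problem. Preprint, 2022.

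R. Salman, F. Ekstedt, and P. Damaschke. Branch-and-bound for the Precedence Constrained Generalized Traveling Salesman Problem. *Operations Research Letters*, 48:163–166, 2020.

S. Sarin, H. Sherali, and A. Bhootra. New tighter polynomial length formulations for the asymmetric traveling salesman problem with and without precedence constraints. *Operations Research Letters*, 33:62–70, 2005.

G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *Proceedings of FOCS*, 593–602, 2008.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

R. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.
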